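# An Exchange Proof of the Filar–Krass Theorem on the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the main theorem of Filar and Krass [3, Theorem 4.1]. They embed the Traveling Salesman Problem (TSP) in a Markov Decision Process (MDP) perturbed by a parameter $\epsilon$, and obtain a linear program (LP2). Their theorem says that, for $\epsilon$ small enough, an optimal solution of (LP2) that yields a deterministic policy yields an optimal tour.

We compare that solution with an arbitrary tour by shifting some of its mass onto the tour. The shifted point is still feasible, and the theorem follows from the change in its cost. The argument also gives a sharp bound on $\epsilon$. For instance, with integer costs it suffices that $\epsilon D<1$, where $D$ is the range of the costs of the arcs leaving the home city.

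The proof is related to earlier work as follows.

- The proof in [3] uses the correspondence between policies and frequencies in unichain MDPs. It computes the stationary distribution of each tour, checks that the resulting point is feasible, and estimates its distance from the uniform distribution as $\epsilon\to0$. We need none of these steps. That estimate requires $\epsilon$ to be of order $N^{-2}$ times a ratio of costs, where $N$ is the number of cities. Our bound has no such factor.
- Lemma 3.1 below is Proposition 3.2 of [3], and we prove it afresh. Its first step, obtaining a permutation from (C5), is taken from [3]. Its second step excludes subtours by a quantity that is strictly monotone along arcs avoiding the home city, an idea of Miller, Tucker and Zemlin [5].
- Filar and Krass developed the embedding further in [4], and Feinberg [2] gave discounted formulations. I know these two papers from their abstracts and the account in [1], so the comparison above is with [3].
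- Moving along the difference of two assignments is a standard device. For the discounted model, Eshragh, Filar, Kalinowski and Mohammadian [1, Lemmas 1 and 2] describe related null vectors of the constraints, supported on cycles that avoid the home city. I have not seen such a move used to prove the present theorem.

No outside result is used in the proofs.

## 2. Definitions and Preliminaries

Let $E=\{1,\dots,N\}$, $N\ge2$, be the set of cities, with home city 1. Each arc $(i,j)$, $i\ne j$, has an arbitrary real cost $c_{ij}$. In the MDP of [3] the states are the cities, the actions in state $i$ are the cities $j\neq i$, and action $j$ earns the reward $-c_{ij}$.

A *deterministic policy* is a map $f:E\to E$ with $f(i)\ne i$ for all $i$. It is a *tour* if it is a permutation with a single cycle. Its length is
$$L(f)=\sum_{i\in E}c_{i,f(i)}.$$

Let $\Delta>0$ be the difference between the smallest and the second smallest distinct tour lengths, with $\Delta=\infty$ if all tours are equally long. Let
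$$D=\max_{j\ne1}c_{1j}-\min_{j\ne1}c_{1j}.$$

We regard the state-action frequencies $\mathbf x=(x_{ij})$ as an $N\times N$ matrix with zero diagonal, and write $x_i=\sum_jx_{ij}$ for its row sums. When $\mathbf x\ge0$ and all $x_i>0$, the policy $T(\mathbf x)$ chooses action $j$ in state $i$ with probability $x_{ij}/x_i$. Thus $T(\mathbf x)$ is the deterministic policy $f$ exactly when the only nonzero entry in each row $i$ is $x_{i,f(i)}=x_i$.

## 3. The Perturbed Embedding

Fix $\epsilon\in(0,1)$ and put $q=1-\epsilon$. In the perturbed process, action $j$ taken in state 1 leads to $j$. Taken in any other state, it leads to $j$ with probability $q$ and sends the salesman home otherwise. The polytope $G(\epsilon)$ of [3] is defined by

$$
\begin{aligned}
&\text{(C1)}\quad && x_j=x_{1j}+q\sum_{i\ne1}x_{ij}, && j\ne1,\\
&\text{(C2)} && \sum_i x_i=1,\\
&\text{(C3)} && x_{ij}\ge0, && i,j\in E,\\
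&\text{(C4)} && x_i\ge\kappa, && i\in E,\\
&\text{(C5)} && \sum_i x_{ij}\ge\kappa, && j\in E.
\end{aligned}
$$

Here $\kappa=q^{N-2}/d$ and $d=1+\sum_{k=2}^Nq^{k-2}$. The proof of the theorem uses only that $\kappa>0$.

In [3], (C1) also contains the balance equation for $j=1$. Because transition probabilities sum to one, the $N$ balance equations add up to $0=0$. That equation therefore follows from the others, and we omit it.

**Lemma 3.1** *If $\mathbf x\in G(\epsilon)$ and $f=T(\mathbf x)$ is deterministic, then $f$ is a tour.*

**Proof:** By (C5) no column of $\mathbf x$ is zero, so $f$ is onto and hence a permutation. If neither $i$ nor $f(i)$ equals 1, then (C1) at $j=f(i)$ reads $x_{f(i)}=qx_i<x_i$. This cannot hold all the way around a cycle. So every cycle of $f$ contains 1, and there is only one. □

## 4. The LP-Relaxation and Optimal Tours

Written in terms of costs rather than rewards, the program (LP2) of [3] is
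$$\min\ \sum_{i\ne j}c_{ij}x_{ij}\qquad\text{subject to}\quad \mathbf x\in G(\epsilon).$$

**Theorem 4.1** *Let $\epsilon\in(0,1)$, and let $\mathbf x$ be an optimal solution of (LP2) for which $f=T(\mathbf x)$ is deterministic. Then $f$ is a tour, and for every tour $g$*
$$L(f)-\epsilon\,c_{1,f(1)}\ \le\ L(g)-\epsilon\,c_{1,g(1)}.\tag{4.1}$$
*In particular, $f$ is an optimal tour if $\epsilon D<\Delta$. Hence Theorem 4.1 of [3] holds with any $\epsilon^*\in(0,1)$ such that $\epsilon^*D\le\Delta$.*

**Proof:** By Lemma 3.1, $f$ is a tour. Let $g$ be any tour. In each row $i$ of $\mathbf x$, move an amount $m_i$ from entry $(i,f(i))$ to entry $(i,g(i))$, where
$$m_1=q\kappa,\qquad m_i=\kappa\quad(i\ne1).$$
Since $f$ and $g$ are permutations, each column loses exactly one of these amounts and gains exactly one. The resulting matrix $\mathbf y$ lies in $G(\epsilon)$:

- The row sums are unchanged and $x_{i,f(i)}=x_i\ge\kappa\ge m_i$. So (C2), (C3) and (C4) hold.
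- The right side of (C1) gives weight 1 to row 1 and weight $q$ to the other rows, so every $m_i$ counts there as $q\kappa$. The loss and the gain cancel, and (C1) holds.
- Column 1 loses $\kappa$ and gains $\kappa$, because $f(1),g(1)\ne1$. For $j\ne1$, the constraints already checked give $\sum_iy_{ij}\ge y_j\ge\kappa$. So (C5) holds.

As $\mathbf x$ is optimal, the move cannot lower the cost:
$$0\le\sum_i m_i\bigl(c_{i,g(i)}-c_{i,f(i)}\bigr)=\kappa\Bigl[L(g)-L(f)-\epsilon\bigl(c_{1,g(1)}-c_{1,f(1)}\bigr)\Bigr].$$
This is (4.1). Taking $g$ optimal gives $L(f)\le L(g)+\epsilon D$, so $f$ is optimal when $\epsilon D<\Delta$. □

The proof is now complete. The remarks that follow are not needed for it.

**Remark 4.1** The condition $\epsilon D<\Delta$ cannot be weakened to $\epsilon D\le\Delta$, for any $N\ge3$ and any $\epsilon\in(0,1)$. Take
$$c_{12}=1,\qquad c_{i2}=q\quad(i\ge3),\qquad c_{2j}=-1\quad(j\ne2),$$
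and let all other costs be 0. By (C1) at $j=2$, the objective vanishes on $G(\epsilon)$, so every feasible point is optimal. A tour $g$ has length 0 if $g(1)=2$, and length $-\epsilon$ otherwise. Thus $D=1$ and $\Delta=\epsilon$.

Now give the successive arcs of the tour $1\to2\to\dots\to N\to1$ the weights
$$\frac1d\,\bigl(1,\,1,\,q,\,q^2,\dots,q^{N-2}\bigr),\tag{4.2}$$
as in [3, Lemma 3.2], and give all other arcs weight 0. Constraints (C1)–(C3) hold by substitution. Constraints (C4) and (C5) hold because each row and each column contains one of these weights, the smallest of which is $\kappa$. This is an optimal solution of (LP2) whose policy is a suboptimal tour. Adding 1 to every cost makes the example nonnegative.

**Remark 4.2** Filar and Krass also consider a program (MP1), which optimizes over only those points of $G(\epsilon)$ that have deterministic policies. Our bound on $\epsilon$ is not asserted for (MP1), since $T(\mathbf y)$ need not be deterministic.

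Their conclusion that (MP1) solves the TSP for small $\epsilon$ follows by their own limiting argument. By Lemma 3.1, (C1) and (C2), every feasible point of (MP1) is a tour carrying the weights (4.2) in order from city 1. Conversely, every tour so weighted is feasible, as in Remark 4.1. The weights tend to $1/N$ as $\epsilon\to0$, so the cost of the point belonging to a tour $g$ tends to $L(g)/N$. There are finitely many tours, so for small $\epsilon$ only optimal tours can attain the minimum.

## 5. Practical Considerations

Suppose that the costs are integers. Then $\Delta\ge1$, so every $\epsilon\in(0,1)$ with $\epsilon D<1$ is admissible in Theorem 4.1. Such a value can be read off from the arcs leaving the home city.

The proof also shows a limitation of the relaxation. In deriving (4.1) we used only that $g$ is a permutation without fixed points, that is, a feasible solution of the assignment relaxation of the TSP. For integer costs and $\epsilon D<1$, we therefore have $L(f)<L(g)+1$, and hence $L(f)\le L(g)$, for every such $g$. Under these assumptions, (LP2) can have an optimal solution with a deterministic policy only if the assignment bound already equals the length of an optimal tour.
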